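\documentclass[a4paper,twoside,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ex{\mathrm{E}}
\newcommand\dd{\mathrm{d}}
\newcommand\bR{\mathbf{R}}
\newcommand\br{\mathbf{r}}
\newcommand\cI{\mathcal{I}}
\newcommand\cZ{\mathcal{Z}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\begin{document}
\title{The exact efficiency loss of the Dirichlet mixture posterior in the accelerated failure time model
under cross sectional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under cross sectional sampling the accelerated failure time model has a decreasing baseline density, for
which the customary prior is a Dirichlet mixture of uniform densities. The limit behavior of the posterior
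of the regression parameter is determined, for bounded covariates, a smooth positive baseline hazard with
regular tails, and a base measure with log-Lipschitz density on the logarithmic scale. The posterior is
asymptotically normal with the information bound as its covariance matrix. Its center, however, converges at
the exact rate $\sqrt{(\log n)/n}$, with a centered normal limit. If the covariate distribution is known, the
asymptotic covariance matrix of the center is $\frac13\log n$ times the information bound. An explicit
formula also holds if this distribution is completely unknown. In both cases equal tailed credible intervals
have limiting coverage zero.
\end{abstract}

\section{Introduction}
In the Accelerated Failure Time (AFT) model a survival time $T$ depends on a $k$-vector of covariates $W$
through
\begin{equation}
T=e^{-\theta^TW}V.
\end{equation}
Here $V$ is independent of $W$ and has unknown hazard function $\lambda$ and survival function $\bar G$. A
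cross sectional study records, for $n$ individuals alive at a given moment, the time $X$ since onset and the
covariates $Z$. Under stationarity $Y=e^{\theta^TZ}X$ and $Z$ are independent, with densities
\begin{equation}\label{dens}
\frac{\bar G(y)}{\ex V}\qquad\text{and}\qquad\frac{e^{-\theta^Tz}h(z)}{\ex e^{-\theta^TW}},
\end{equation}
where $h$ is the density of $W$; see Van Es, Klaassen and Oudshoorn (2000).

Let $\Sigma$ be the covariance matrix of $Z$ and put $I_1=\ex(Y\lambda(Y))^2$. Klaassen, Mokveld and Van Es
(2003), referred to below as KME, showed that for known $h$ the efficient score for $\theta$ is
$-(Z-\ex Z)Y\lambda(Y)$, with information $I_1\Sigma$. For completely unknown $h$ the information is
$(I_1-1)\Sigma$; see Roy, Fine and Kosorok (2019). KME attain their bound by the method of Klaassen (1987),
which calls for sample splitting and for a smoothed estimator of $y\lambda(y)$ that is consistent in quadratic
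mean. They offer this construction mainly as an existence proof.

One would like a procedure that removes the nuisance parameter automatically and supplies confidence sets as
well. The sampling scheme suggests one. The variable $Y$ is a uniform fraction of a length biased survival
time, so its density is a mixture of uniform densities, and the mixing distribution can be given a Dirichlet
process prior (Ferguson (1973)). Such priors go back to Brunner and Lo (1989). Salomond (2014) proved that
they estimate a decreasing density at the optimal rate up to logarithms, and Jongbloed, Van der Meulen and
Pang (2018) studied them further and applied them to cross sectional data. These results concern the density
itself. For regression with symmetric errors and a Dirichlet mixture of \emph{normal} densities, Chae, Kim
and Kleijn (2016) proved that the posterior is efficient, in the sense of the semiparametric Bernstein--von
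Mises theorem (cf. Bickel and Kleijn (2012)).

It will be shown that the uniform kernel behaves differently. Under conditions (C1)--(C3) below, and for known
$h$, the posterior of $\theta$ is close in total variation to
\begin{equation}
\mathcal N\Big(\theta_n^*,\frac{(I_1\Sigma)^{-1}}n\Big),\quad\text{where}\quad
\sqrt{\frac{3n}{\log n}}\,(\theta_n^*-\theta_0)\stackrel{\mathcal D}{\to}\mathcal N\big(0,(I_1\Sigma)^{-1}\big).
\end{equation}
So the posterior reports exactly the precision of KME, while the asymptotic variance of its center is larger by
a factor $\frac13\log n$. This factor depends neither on the baseline distribution nor on the parameters of
the prior. The well-known failures of semiparametric Bayes procedures are inconsistency (Diaconis and Freedman
(1986)) and bias (Castillo (2012)). The present one is a matter of variance, and it occurs at the exponential,
Weibull, gamma and lognormal distributions.

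The explanation lies in the consistency condition of KME. The center $\theta_n^*$ has the same linear
expansion as their estimator, with $y\lambda(y)$ replaced by a leave-one-out Bayes estimator. The latter is
right on average, but it consists of narrow spikes, and its mean squared error turns out to be
$(\frac13+o(1))I_1\log n$.

Section \ref{reg} states the theorem and derives it from a proposition on this hazard estimator. The
proposition is proved in Section \ref{base} by a local analysis of the posterior of the baseline density.
Three lemmas are proved in Section \ref{append}.

\section{Posterior of the regression parameter}\label{reg}
\subsection{Model representation}
Let $\theta_0$ be the true parameter, and put $R_i=\log X_i+\theta_0^TZ_i$ and $U_i=Z_i-\ex Z$. By
\eqref{dens} the $R_i$ are independent of the $U_i$ and have density $p_0(r)=e^rg_0(r)$, where
$g_0(r)=\bar G(e^r)/\ex V$. Write
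\[
\ell=\log p_0,\qquad \rho_0(r)=e^r\lambda(e^r)=-(\log g_0)'(r)=1-\ell'(r),
\]
so that $\ex\rho_0(R)=1$ and $\ex\rho_0^2(R)=I_1$. On this scale the mixtures of uniform densities are
\[
p_F(r)=\int e^{r-s}1_{[r<s]}\,\dd F(s),
\]
and $p_0$ corresponds to the law $F$ of the logarithm of the length biased version of $V$. The following
conditions are assumed throughout.
\begin{itemize}
\item[(C1)] $W$ is bounded and has a nonsingular covariance matrix.
\item[(C2)] $\rho_0$ is positive, $\log\rho_0$ has two derivatives, both bounded in absolute value by
$C(1+|r|)$, and $\limsup_{r\to-\infty}\rho_0(r)<1<\liminf_{r\to\infty}\rho_0(r)$.
\item[(C3)] Under the prior, $\theta$ and $F$ are independent, $\theta$ has a density $\pi$ that is continuous
and positive at $\theta_0$, and $F$ is a Dirichlet process with base measure $a(s)\dd s$ of finite mass $M$,
where $\log a$ is Lipschitz on $\mathbb R$.
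\end{itemize}
Condition (C1) carries over to $Z$. Condition (C2) holds for all Weibull, gamma and lognormal distributions
and for the log-logistic ones with finite mean. On the original time scale, (C3) allows for instance a
log-logistic, beta prime or half Cauchy base distribution.

For $\br=(r_1,\dots,r_n)$ let $m(\br)$ be the prior mean of $\prod_ip_F(r_i)$. By Lo (1984),
\begin{equation}\label{part}
m(\br)=\frac{\Gamma(M)}{\Gamma(M+n)}\sum\prod_B(|B|-1)!\,e^{\sum_{i\in B}(r_i-r_B)}
\int_0^\infty e^{-|B|y}a(r_B+y)\,\dd y,
\end{equation}
where the sum is over the partitions of $\{1,\dots,n\}$ into blocks $B$, and $r_B=\max_{i\in B}r_i$. The
terms are proportional to the posterior probabilities of the partitions. In particular, $\log m$ is Lipschitz
with constant $Cn$ for the maximum norm.

Put $\kappa=1$ if $h$ is known. If $h$ is unknown, put $\kappa=0$ and use the conditional likelihood given the
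covariates, which amounts to an independent prior on the law of $Z$. The efficient information is
$\cI_\kappa=(I_1-1+\kappa)\Sigma$, and the posterior density of $\delta=\theta-\theta_0$ is proportional to
\begin{equation}\label{post}
\pi(\theta_0+\delta)\,m\big((R_i+\delta^TZ_i)_{i\le n}\big)
\exp\Big\{-\kappa\Big(\delta^T\sum_iU_i+n\log\ex e^{-\delta^TU}\Big)\Big\}.
\end{equation}
The posterior mean of $p_F(r)$ given a sample $\br$ is $m(\br,r)/m(\br)$. It yields the following estimator of
$\rho_0$ and its leave-one-out values:
\begin{equation}
\hat\rho(r;\br)=1-\frac{\partial}{\partial r}\log m(\br,r),\qquad \hat\rho_i=\hat\rho(R_i;\bR_{-i}).
\end{equation}
Here $\bR_{-i}$ is $\bR=(R_1,\dots,R_n)$ without $R_i$. Note that $0\le\hat\rho\le Cn$.

\subsection{Limit behavior of the posterior}
\begin{theorem}\label{main}
Assume {\rm(C1)--(C3)}, let $\kappa\in\{0,1\}$, and put
\[
\theta_n^*=\theta_0+\frac1n\sum_{i=1}^n\cI_\kappa^{-1}U_i(1-\kappa-\hat\rho_i).
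\]
The total variation distance between the posterior distribution of $\theta$ and
$\mathcal N(\theta_n^*,\cI_\kappa^{-1}/n)$ tends to zero in probability. Moreover,
\begin{equation}\label{clt}
\sqrt{\frac n{\log n}}\,(\theta_n^*-\theta_0)\stackrel{\mathcal D}{\to}
\mathcal N\Big(0,\frac{I_1}{3(I_1-1+\kappa)}\,\cI_\kappa^{-1}\Big).
\end{equation}
\end{theorem}

The posterior quantiles of a linear combination of the components of $\theta$ are therefore within
$o_P(n^{-1/2})$ of the normal ones. This has the following consequences.

\begin{corollary}
Assume {\rm(C1)--(C3)}. The posterior contracts at the rate $\sqrt{(\log n)/n}$ and at no faster rate, and the
componentwise posterior median has the limit law \eqref{clt}. For every $c\ne0$, the coverage probability of
an equal tailed credible interval for $c^T\theta$ of fixed level tends to zero. If $h$ is known, stretching
this interval about its midpoint by the factor $\sqrt{(\log n)/3}$ gives the nominal coverage in the limit.
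\end{corollary}

Some conventions are needed for the proofs. Put
\[
L=\log n,\qquad\omega=L^{1/30}.
\]
The constants $C$ and $c_1$ are positive and may change from line to line, and $n$ is large. A quantity is
$O(L^{-\infty})$ if it is $O(L^{-A})$ for every $A$, and \emph{negligible} if it is $O(n^{-A})$ for every $A$.
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. All
bounds are uniform over the points $r$ and $\delta$ for which they are stated.

By (C2), $p_0$ is monotone in both tails and decays at least exponentially there. Hence
$|r|\le C(1+|\ell(r)|)$, and for small $y$ the set $\{p_0\ge y\}$ is an interval of probability at least
$1-Cy$. Since $\log\rho_0$ changes by $O(1)$ over a distance $1/(1+|r|)$, we have
$\rho_0(r)\le C(1+|r|)\int_{-\infty}^r\rho_0\le C(1+|\ell(r)|)^2$. Thus
\begin{equation}\label{poly}
\rho_0\le L^3/4,\quad|\rho_0'|+|\rho_0''|\le L^C\quad\text{on }\{p_0\ge e^{-2L\omega}\}.
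\end{equation}
All $R_i$ lie w.o.p. in $\mathcal R=\{p_0\ge e^{-L\omega}\}$. Also,
$\rho_0(r+y)\le\rho_0(r)e^{C(1+|r|)|y|}$ for $|y|\le1$, so each moment of $\sup_{|y|\le n^{-1/4}}\rho_0(R+y)$
stays bounded. Together with $\hat\rho\le Cn$ this allows events of negligible probability to be ignored in
the moment calculations below.

Write $R_i^\delta=R_i+\delta^TU_i$, for $|\delta|\le n^{-0.3}$. Because $\ex U=0$, the density of $R_i^\delta$
is $p_0(1+O(L^C|\delta|^2))$ on $\mathcal R$, and it gives negligible mass to the complement. The likelihood
ratio of $\bR^\delta$ to $\bR$, restricted to $\mathcal R^n$, is therefore within $n^{-0.09}$ of $1$ in
quadratic mean. This gives a transfer principle.
\begin{itemize}
\item[(T)] What holds w.o.p. for $\bR$ holds w.o.p. for $\bR^\delta$, and the two laws are at total variation
distance $O(n^{-0.09})$. The same is true if each coordinate has its own $\delta$.
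\end{itemize}

The theorem rests on the next two results, which are proved in Sections \ref{base} and \ref{append},
respectively.

\begin{proposition}\label{haz}
The estimator $\hat\rho$ has the following properties.
\begin{itemize}
\item[(a)] $\max_i\hat\rho_i\le L^C$ w.o.p.
\item[(b)] $\ex\hat\rho_1^2/L\to I_1/3$, and $(nL)^{-1}\sum_i\hat\rho_i^2\to I_1/3$ in probability.
\item[(c)] $\ex\{n^{-1}\sum_i\ell'(R_i)(\hat\rho_i-\rho_0(R_i))\}^2=O(L^{-\infty})$.
\item[(d)] $\ex\{\hat\rho(R_1^{s\delta};\bR_{-1}^\delta)-\hat\rho_1\}^2=O(L^{-\infty})$ for
$|\delta|\le n^{-0.45}$ and $0\le s\le1$.
\end{itemize}
\end{proposition}

\begin{lemma}\label{global}
The posterior probability of $|\delta|>n^{-0.3}$ tends to zero in probability. Furthermore, w.o.p., for all
$|\delta|\le n^{-0.3}$,
\[
\big|\log m\big((R_i+\delta^TZ_i)_{i\le n}\big)-\log m(\bR^\delta)\big|\le n^{0.34}|\delta|+C/n.
\]
\end{lemma}

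\begin{proof}[Proof of Theorem \ref{main}]
Put $\Phi(\br)=\log m(\br)-\sum_i\ell(r_i)$ and $H(\delta)=\Phi(\bR^\delta)-\Phi(\bR)$. The partial
derivatives of $\Phi$ are $\xi_i(\br)=\rho_0(r_i)-\hat\rho(r_i;\br_{-i})$, so
$\nabla H(\delta)=\sum_iU_i\xi_i(\bR^\delta)$. Apply Lemma \ref{global} and a Taylor expansion, using
\eqref{poly} and $\ex\ell''(R)=1-I_1$. Uniformly in $|\delta|\le n^{-0.3}$, the logarithm of \eqref{post} is
then a constant plus
\begin{equation}\label{expand}
\delta^T\sum_iU_i(\ell'(R_i)-\kappa)-\frac n2\delta^T\cI_\kappa\delta+H(\delta)
+O_P\big(n^{0.34}|\delta|+nL^C|\delta|^3\big)+o(1).
\end{equation}

\emph{Localization.} Given $\bR^\delta$ the $U_i$ are independent, and the law of $U_i$ is that of $U$
reweighted by $p_0(R_i^\delta-\delta^Tu)$. For $R_i^\delta\in\mathcal R$ its mean and covariance matrix are
\begin{equation}\label{cond}
-\ell'(R_i^\delta)\Sigma\delta+O(L^C|\delta|^2)\qquad\text{and}\qquad\Sigma+O(L^C|\delta|).
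\end{equation}
By (a), (c) and (T), every moment of $n^{-1}\sum_i\ell'(R_i^\delta)\xi_i(\bR^\delta)$ is $O(L^{-\infty})$.
Hoeffding's inequality, applied conditionally, now gives for fixed $q>k+1$
\begin{equation}\label{grad}
(\ex|\nabla H(\delta)|^q)^{1/q}\le\sqrt nL^C+n|\delta|\,O(L^{-\infty}).
\end{equation}
Morrey's inequality states that, within a ball,
\begin{equation}\label{morrey}
|H(\delta)-H(\delta')|\le C|\delta-\delta'|^{1-k/q}\Big(\int_{\text{ball}}|\nabla H|^q\Big)^{1/q}.
\end{equation}
Let $t_n=L^B/\sqrt n$ with $B>1$ sufficiently large. For $t_n\le t\le n^{-0.3}$, \eqref{grad} and
\eqref{morrey} bound the $L_q$-norm of $\sup_{|\delta|\le t}|H(\delta)|$ by $nt^2/L$. Markov's inequality for
$O(L)$ dyadic values of $t$ yields $H(\delta)=o_P(n|\delta|^2)$ uniformly in $t_n\le|\delta|\le n^{-0.3}$.
With probability tending to one, \eqref{expand} is thus at most $-c_1n|\delta|^2$ throughout this range.

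\emph{Linearization.} Fix $|\delta|\le t_n$ and put $Q=n\,\delta^T\Sigma\delta\,\ex\xi_1^2(\bR)$, which equals
$\ex(\delta^T\nabla H(0))^2$. By \eqref{cond}, (a), (c) and (T),
$\ex(\delta^T\nabla H(s\delta))^2=Q+O(L^{-\infty})$ for $0\le s\le1$. Hence
$\ex H^2(\delta)\le Q+O(L^{-\infty})$. On the other hand, $U_1$ is centered and independent of
$(\bR,\bR_{-1}^\delta)$, so
\begin{align*}
\ex\big[H(\delta)\,\delta^T\nabla H(0)\big]
&=n\ex\big[\delta^TU_1\,\xi_1(\bR)\{\Phi(\bR^\delta)-\Phi(R_1,\bR_{-1}^\delta)\}\big]\\
&=n\int_0^1\ex\big[(\delta^TU_1)^2\xi_1(\bR)\,\xi_1(R_1^{s\delta},\bR_{-1}^\delta)\big]\dd s
=Q+O(L^{-\infty}),
\end{align*}
by (d). Expanding the square gives
\[
\ex\{H(\delta)-\delta^T\nabla H(0)\}^2=O(L^{-\infty}).
\]
Apply this on a grid of mesh $t_nL^{-B'}$, which has $O(L^{kB'})$ points. For $B'$ large, \eqref{grad} and
\eqref{morrey} show that the oscillation between grid points is $o_P(1)$. So
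$H(\delta)=\delta^T\nabla H(0)+o_P(1)$ uniformly in $|\delta|\le t_n$, and there \eqref{expand} becomes
\[
\delta^TS_n-\frac n2\delta^T\cI_\kappa\delta+o_P(1),\qquad S_n=\sum_iU_i(1-\kappa-\hat\rho_i).
\]

\emph{Conclusion.} Given $\bR$, the terms of $S_n$ are independent and centered. By (a), (b) and Lindeberg's
theorem, $S_n/\sqrt{nL}$ converges in distribution to $\mathcal N(0,I_1\Sigma/3)$. This is \eqref{clt}. In
particular, $\mathcal N(\theta_n^*,\cI_\kappa^{-1}/n)$ concentrates on $|\delta|\le t_n$. The integral of the
exponential of \eqref{expand} over this ball is at least $c_1n^{-k/2}$, and over $t_n\le|\delta|\le n^{-0.3}$
it is $o(n^{-k/2})$, with probability tending to one. Together with Lemma \ref{global} this proves the
convergence in total variation.
\end{proof}

\section{Posterior of the baseline density}\label{base}
\subsection{Representation by a gamma process}
In this section the posterior is that of $F$ given $\bR$, and $\langle\cdot\rangle$ denotes posterior
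expectation. Put $N(r)=np_0(r)$, $n'=n+1$, and
\[
\mathbb N(s)=\#\{i:R_i\le s\},\qquad\mathbb C(s)=\mathbb N(s)-\ex\mathbb N(s).
\]
By the relative form of the Vapnik--Chervonenkis inequality, w.o.p. every interval satisfies
\begin{equation}\label{count}
|\text{count}-\text{expected count}|\le(L\omega\times\text{expected count})^{1/2}+L\omega.
\end{equation}

Write $F$ as a normalized gamma process. Its total mass $\mu$ is independent of $F$, and
\[
g(r):=\mu e^{-r}p_F(r)=\sum_jb_j1_{[r<s_j]},\qquad\mu=\int e^rg(r)\,\dd r.
\]
The heights and locations $(b_j,s_j)$ of the atoms form a Poisson process with intensity
$b^{-1}\exp(-be^s)a(s)\,\dd b\,\dd s$. Reweight this prior by $e^{-n\mu}\prod_ig(R_i)$. Then $F$ has its
posterior law and $\mu$ is an independent gamma variable with shape $n+M$ and rate $n'$. This extension will
also be called the posterior. Under it, $e^rg(r)\le\mu$ for all $r$, the event $\mu>2$ has negligible
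probability, and $\hat\rho(r;\bR)=-(\log\langle g\rangle)'(r)$.

The advantage is that $g$ is a Markov process under the posterior. For a bounded interval $I=(y,y']$ put
$M_I=\int_Ia$ and
\[
\Lambda_I(g)=\sum_{R_i\in I}\log g(R_i)-n'\int_Ie^sg(s)\,\dd s.
\]
Given $g$ outside $(y,y')$, the normalized jump measure of $g$ on $I$ has density proportional to
$e^{\Lambda_I(g)}$ with respect to the Dirichlet process $\mathrm{DP}_I$ with base density $a1_I$. To see
this, note that on $I$ the prior has density proportional to $\exp\{-\sum b_j(e^{s_j}-1)\}$ with respect to
the gamma process with intensity $b^{-1}e^{-b}a(s)$. For the same reason, $I$ contributes the factor
\begin{equation}\label{kernel}
K_I=(g(y)-g(y'))^{M_I-1}\int e^{\Lambda_I}\,\dd\mathrm{DP}_I
\end{equation}
to the joint posterior density of the values of $g$ at the endpoints of consecutive intervals.

The pointwise rate of about $n^{-2/9}$ in Salomond (2014) is too coarse for what follows. The next lemma,
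proved in Section \ref{append}, replaces it.

\begin{lemma}\label{tube}
Let $x,\varepsilon\in(0,1]$. Suppose that $\log g_0$ varies by at most $\varepsilon$ on $[r-2x,r+2x]$ and that
$N(r)x\varepsilon^2\ge L\omega^2$. Then w.o.p. the posterior probability of
$|\log g(r)-\log g_0(r)|>3\varepsilon$ is negligible.
\end{lemma}

For a point $r$ with $N=N(r)\ge L^{10}$ put
\[
\varepsilon=L^2N^{-1/3},\qquad\tau=L^{-6}N^{-1/3},\qquad I_r=(r-\tau,r+\tau].
\]
By \eqref{poly} the lemma applies at $r$ and at $r\pm\tau$, with $x=\varepsilon/L^3$. So w.o.p. the event
$E=\{|\log g(r\pm\tau)-\log g_0(r)|\le4\varepsilon\}$ fails with negligible posterior probability. Label the
atoms in $I_r$ by decreasing height. Let $f_j$ be the posterior density on $I_r$ of the $j$-th location, given
all heights, the other locations and $g$ outside $I_r$. With $\Psi(s)=\sum_jb_jf_j(s)$ we have
$-\langle g\rangle'=\langle\Psi\rangle$ on $I_r$, away from the observations. Note that $\Psi$ involves $g$ and
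the data on the closure of $I_r$ only.

\begin{lemma}\label{spread}
W.o.p. the following holds for all $|s-r|\le\tau/2$. On $E$ we have $f_j(s)\le C/\tau$ for all $j$, and hence
$\Psi(s)\le CL^8g_0(r)$. Up to a negligible error,
\begin{equation}\label{ratio}
\hat\rho(s;\bR)=\langle\Psi(s)1_E\rangle/\langle g(s)1_E\rangle.
\end{equation}
\end{lemma}
\begin{proof}
If $g_j$ denotes $g$ without the $j$-th atom, then
\begin{equation}\label{loc}
\log f_j(s)=\text{const}+\log a(s)+\sum_{R_i\in I_r,\,R_i<s}\log\Big(1+\frac{b_j}{g_j(R_i)}\Big)-n'b_je^s.
\end{equation}
On $E$ we have $\beta:=b_j/g_0(r)\le C\varepsilon$. Each summand is $\beta(1+O(\varepsilon))$, and
$n'b_je^s=\beta N(s)(1+O(\varepsilon))$. By \eqref{count} the oscillation of \eqref{loc} is at most
\[
C\varepsilon\big(\sqrt{N\tau L\omega}+L\omega\big)+C\varepsilon^2N\tau+C\tau=O(1).
\]
This gives the bounds on $E$, since $\sum b_j\le C\varepsilon g_0(r)$ and $\varepsilon/\tau=L^8$. In general
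\eqref{loc} decreases at a rate of at most $C(1+n\mu)$. Hence $f_j(s)\le C(\tau^{-1}+n\mu)$ and
$\Psi(s)+g(s)\le n^C(1+\mu^2)g_0(r)$. So the complement of $E$ makes a negligible contribution.
\end{proof}

\begin{proof}[Proof of Proposition \ref{haz}(a)]
Let $[r_-,r_+]=\{N\ge L^{10}\}$. For $R_i$ in this interval use Lemma \ref{spread} with the sample $\bR_{-i}$.
W.o.p. at most $L^{11}$ observations lie outside. By \eqref{part}, $\hat\rho_i$ is at most $C$ times the
posterior mean of $|B|1_{[R_i=R_B]}$, where $B$ is the block containing $i$. This settles the case $R_i<r_-$.

If $R_B>r_+$, all members of $B$ are allocated to an atom beyond $r_+$. Given $g$, an observation $R_j<r_+$ is
so allocated with probability $g(r_+)/g(R_j)$. Apply Lemma \ref{tube} on a grid of mesh $1/n$ in $[r_-,r_+]$
and use monotonicity. Up to negligible terms this bounds the probability by $Cg_0(r_+)/g_0(R_j)$. The
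variables $1_{[R_j<r_+]}g_0(r_+)/g_0(R_j)$ are independent, lie in $[0,1]$, and have total mean
$N(r_+)=L^{10}$. So their sum is at most $2L^{10}$ w.o.p.
\end{proof}

\subsection{Local structure of the posterior}
Let $\cZ=\{p_0\ge\exp(-\log^2L)\}$, so that $P(R\notin\cZ)=O(L^{-\infty})$. For $r$ within $n^{-0.3}$ of $\cZ$
define a step width $x$ and a relative step height $J$ by
\begin{equation}\label{scale}
J=\rho_0(r)x,\qquad NxJ^2=4L.
\end{equation}
Here $|r|\le C\log^2L$ and, by (C2), $|\log\rho_0(r)|\le C\log^4L$. So both $x$ and $J$ are
$n^{-1/3}\exp O(\log^4L)$.

With $D=\omega^4$, call $I=(r-Dx,r+Dx]$ the \emph{window} centered at $r$. It is \emph{regular} if
$|\mathbb C(s)-\mathbb C(r)|\le\omega\sqrt{NxD}$ on its closure. By the maximal form of Bernstein's inequality
this fails with probability at most $Ce^{-c_1\omega^2}$. Define the nondecreasing function $v$ and its boundary
values by
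\[
g(r+xu)=g_0(r)(1-Jv(u)),\qquad\alpha=v(-D)+D,\qquad\beta=D-v(D).
\]
The boundary values are \emph{admissible} if $|\alpha|,|\beta|\le\omega$. Apply Lemma \ref{tube} with
$\omega^{2/3}x$ and $5\omega^{2/3}J$ in the roles of $x$ and $\varepsilon$. It shows that w.o.p.
admissibility fails with negligible posterior probability.

\begin{lemma}\label{window}
There is a function $\varphi$ such that, for a regular window $I$ and admissible boundary values,
\begin{equation}\label{factor}
\log K_I=\mathrm{const}-L\varphi(\alpha)-L\varphi(\beta)+O(L/D),
\end{equation}
where the constant does not depend on $(\alpha,\beta)$. Given these boundary values, with posterior probability
at least $1-e^{-L/D}$, the function $v$ is uniformly within $n^{-2}$ of a step function with the following
property. It has at most one jump in $[-\frac14,\frac14]$, and a jump at a point $u$ of this interval leads from
$u-\frac12+O(\omega^{-2})$ to $u+\frac12+O(\omega^{-2})$.
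\end{lemma}
\begin{proof}
\emph{Likelihood.} In the variable $u$ the observations have intensity $Nxe^{xu}(1-Ju+O(n^{-0.6}))$. Expand
$\log(1-Jv)$ to second order, and integrate by parts against $\mathbb C$. Since $v$ is monotone and $|v|\le2D$,
\eqref{scale} gives
\[
\Lambda_I=\text{const}-2L\int_{-D}^D(v(u)-u)^2\,\dd u+O\big(JD\omega\sqrt{NxD}\big).
\]
The remainder is $O(\sqrt L\,\omega^7)=o(L/D)$.

\emph{Prior.} We have $\log M_I=-L/3+O(\log^4L)$. In the stick breaking construction of $\mathrm{DP}_I$, minus
the logarithm of the mass left after $j$ sticks is gamma distributed with shape $j$ and rate $M_I$. Stop as soon
as this mass is at most $n^{-3}$, and add it to the last stick. This gives a step function $\tilde v$ within
$n^{-2}$ of $v$, with the same boundary values. The probability that it has $j$ jumps is at most
$(3LM_I)^{j-1}$.

Conversely, take a step function with $j=O(D)$ jumps, whose sizes and spacings are at least $\frac12$. Attach a
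cell of length $L^{-2}$ in $u$ to each jump. Consider the event that the $\mathrm{DP}_I$-mass of each cell is
within $jL^{-2}$ of the prescribed one and the remaining mass is at most $L^{-2}$. Since
$\Gamma(y)\sim1/y$ as $y\downarrow0$, the Dirichlet density gives this event probability at least
$M_I^{j-1}L^{-Cj}$. On it, $\int(v-u)^2$ differs from its prescribed value by $O(1/L)$.

In both directions, then, step functions with $j=O(D)$ jumps have weight $\exp\{-L\mathcal E+O(L/D)\}$, up to a
common factor, where
\[
\mathcal E=2\int_{-D}^D(\tilde v(u)-u)^2\,\dd u+\frac j3.
\]

\emph{Minimization.} If $\alpha>0$, move all jumps in $[-D,-D+\alpha]$ to the right end of this interval, and
proceed symmetrically if $\beta>0$. This does not increase $\mathcal E$. Now the first and the last step have
widths $w'\ge\alpha_+$ and $w''\ge\beta_+$. For each other step let $w$ be its width and $z$ the distance of
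its level from its midpoint. With $\phi(\alpha,w)=2\int_0^w(\alpha-u)^2\dd u-w/2$, direct computation gives
\begin{equation}\label{energy}
\mathcal E=D+\frac13+\phi(\alpha,w')+\phi(\beta,w'')+\sum\Big\{\frac{(w-1)^2(w+2)}6+2wz^2\Big\}.
\end{equation}
On $w\ge\alpha_+$ the function $\phi(\alpha,w)$ is minimal at $(\alpha+\frac12)_+$. Call the minimum
$\varphi(\alpha)$, and note that it is $O(\omega^3)$. Choose these optimal widths for the outer steps, and fill
the rest with equal steps of width $1+O(1/D)$ with $z=0$. The result is nondecreasing, its jumps are at least
$\frac12$, and the sum in \eqref{energy} is $O(1/D)$. Therefore
\[
\inf\mathcal E=D+\tfrac13+\varphi(\alpha)+\varphi(\beta)+O(1/D)=O(D).
\]
The terms with $j>CD$ have relative weight below $e^{-L}$ for large $C$, and the first factor in
\eqref{kernel} is constant up to a bounded factor. This proves \eqref{factor}.

It also shows that $\mathcal E$ is within $C/D$ of its infimum with posterior probability at least
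$1-e^{-L/D}$. In that case \eqref{energy} forces $w',w''=O(\omega)$, and $|w-1|+|z|=O(D^{-1/2})$ for every
other step. This is the second assertion.
\end{proof}

By \eqref{factor} the two ends of a regular window are independent up to a factor $n^{o(1)}$. So the posterior
forgets its boundary conditions within a small power of $n$ windows.

\begin{lemma}\label{local}
Let $r\in\cZ$. There is a statistic $\tilde\rho(r;\bR)\in[0,L^9]$, depending only on the observations within
$n^{-0.32}$ of $r$, such that w.o.p. $\hat\rho(r;\bR)-\tilde\rho(r;\bR)$ is negligible. If
$|\delta|\le n^{-0.45}$ and $|s-r|\le Cn^{-0.45}$, then w.o.p.
$|\hat\rho(s;\bR^\delta)-\hat\rho(r;\bR)|\le n^{-0.03}$.
\end{lemma}
\begin{proof}
The window centered at $r$ contains $I_r$. Adjoin $\lceil n^{0.01}\rceil$ consecutive windows on each side.
Their union $I^*$ has length less than $n^{-0.32}$. W.o.p. at least half of the windows on each side are
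regular, by Poissonization and Hoeffding's inequality.

Condition the posterior on admissibility for all these windows. This has a negligible effect and preserves the
Markov property. Fix the value of $g$ at the right end of $I^*$, and run the chain of endpoint values from left
to right. Its transition density across a window $I$ is $K_I$ times a function of the new state, normalized. By
\eqref{factor}, for regular $I$ the transition densities from any two states have ratio at least $e^{-CL/D}$.
By Doeblin's coupling, the value at the left end of $I^*$ therefore affects the law of $g$ on the central window
by at most
\[
(1-e^{-CL/D})^{n^{0.01}/2}
\]
in total variation, which is negligible. The same holds with left and right interchanged. In \eqref{ratio} we
may hence use the \emph{local posterior}, obtained by also conditioning on $g=g_0$ at both ends of $I^*$.
Truncated at $L^9$, the resulting ratio at $s=r$ defines $\tilde\rho$.

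By (T) the same representation holds for $\hat\rho(s;\bR^\delta)$, with the same windows. Let
$\mathbb N^\delta$ be the counting function of $\bR^\delta$. The sets $\{R\le y<R^\delta\}$ and
$\{R^\delta\le y<R\}$ have probabilities $O(|\delta|)$, which differ by $O(L^C|\delta|^2)$ for $y$ in the closure
of $I^*$. By the analogue of \eqref{count} for these sets, $|\mathbb N^\delta-\mathbb N|\le n^{0.275}L$ there,
w.o.p.

Under the local posterior, $\log(g/g_0(r))$ is monotone and $O(L^3n^{-0.32})$ on $I^*$. Integration by parts
shows that the local posteriors for $\bR$ and $\bR^\delta$ have density ratio $1+O(n^{-0.04})$. On $E$ the
summand in \eqref{loc} is monotone in $R_i$ and $O(\varepsilon)$, with $\varepsilon=n^{-1/3+o(1)}$. So the change
of data multiplies each $f_j$ by $1+O(n^{-0.04})$ as well. So does the change from $r$ to $s$, by the oscillation
bound in the proof of Lemma \ref{spread} with $|s-r|$ in place of $\tau$. Finally,
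$g(s)=g_0(r)(1+O(\varepsilon))$ on $E$. The last assertion now follows from \eqref{ratio}.
\end{proof}

\subsection{Mean square of the hazard estimator}
By Lemma \ref{window} the jumps of $g$ have nearly the same size. It remains to find how sharply the data
determine their locations. The posterior density of a location will turn out to be proportional to the
exponential of a Brownian motion. That such densities localize is familiar from random walks in random
environment; see Golosov (1984). The form needed here is proved in Section \ref{append}.

\begin{lemma}\label{brown}
Let $\mathbb B$ be a two-sided standard Brownian motion conditioned on $\mathbb B(t)-\mathbb B(-t)=d$, and let
\[
\Xi=\Big(\int_{-t}^te^{2\mathbb B(u)}\dd u+ce^{2\mathbb B(-t)}\Big)^{-1}.
\]
As $t\to\infty$, uniformly in $c\ge0$ and $|d|\le t^{0.6}$, each moment of $\Xi$ is bounded and
\[
\ex\Xi^2=(\tfrac13+o(1))\,\ex\Xi+O(\exp(-t^{0.05})).
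\]
\end{lemma}

\begin{lemma}\label{square}
Uniformly in $r\in\cZ$,
\[
\ex\hat\rho^2(r;\bR)=(\tfrac13+o(1))\,L\rho_0(r)\,\ex\hat\rho(r;\bR)+O(L^{-\infty}).
\]
\end{lemma}
\begin{proof}
Put $t=\omega$, $\sigma=4/(NJ^2)=x/L$ and $I'=(r-\sigma t,r+\sigma t]$. By \eqref{poly}, $I_r\subset I'$.
Consider the process
\[
\mathbb B_n(u)=\tfrac12J\{\mathbb C(r+\sigma u)-\mathbb C(r)\},\qquad|u|\le t.
\]
Outside an event of probability $O(L^{-\infty})$, the window centered at $r$ is regular, $\sup|\mathbb B_n|\le t$,
and $d=\mathbb B_n(t)-\mathbb B_n(-t)$ satisfies $|d|\le t^{0.6}$. By Lemma \ref{window}, all but
$O(L^{-\infty})$ of the posterior mass then lies on the following two events.
\begin{itemize}
\item[$A_0$:] The atoms in $I'$ have total height at most $n^{-2}g_0(r)$, and $g\ge g_0(r)/2$ on $I'$.
\item[$A_1$:] The atoms in $I'$ other than the highest have total height at most $n^{-2}g_0(r)$, and
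$|g(r\mp\sigma t)/g_0(r)-(1\pm J/2)|\le CJ\omega^{-2}$.
\end{itemize}
These events do not involve the locations of the atoms within $I'$. By Lemma \ref{spread}, the complement of
$A_0\cup A_1$ contributes $O(L^{-\infty})$ to $\hat\rho(r;\bR)$. So do all atoms on $A_0$, and all but the
highest on $A_1$.

On $A_1$ let $b$ be the height of the highest atom, and let $J'=J(1+O(\omega^{-2}))$ be the logarithm of the
ratio of the two boundary values of $g$. Then $n'be^s=J'N(s)(1+O(J\omega^{-2}))$ on $I'$. Moving this atom from
the left end of $I'$ to $r+\sigma u$ therefore changes the log posterior density by
\begin{multline*}
J'\{\mathbb C(r+\sigma u)-\mathbb C(r-\sigma t)\}+O(NJ^2\sigma t\omega^{-2})+o(1)\\
=2\mathbb B_n(u)-2\mathbb B_n(-t)+o(1).
\end{multline*}
Let $\mathcal F$ be generated by the observations outside $I'$, which determine the number inside. On $A_0$, and
on $A_1$ with the highest atom at the left end, the likelihood depends on the data only through $\mathcal F$, up
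to a factor $1+o(1)$. Integrate out everything except the location of the highest atom. The unnormalized
posterior masses of $A_0$, and of $A_1$ with location in $r+\sigma\,\dd u$, are then
\[
(1+o(1))\,C_0\qquad\text{and}\qquad(1+o(1))\,C_1e^{2\mathbb B_n(u)-2\mathbb B_n(-t)}\dd u,
\]
with $\mathcal F$-measurable $C_0$ and $C_1$. Since $b/\langle g(r)\rangle=J(1+o(1))$ and $J/\sigma=L\rho_0(r)$,
\[
\hat\rho(r;\bR)=\frac{(1+o(1))\,L\rho_0(r)}
{\int_{-t}^te^{2\mathbb B_n(u)}\dd u+(C_0/C_1)e^{2\mathbb B_n(-t)}}+O(L^{-\infty}).
\]
All error terms here have deterministic bounds.

Given $\mathcal F$, the $n^{2/3+o(1)}$ observations in $I'$ are i.i.d., with a density that is constant up to a
factor $1+O(n^{-0.3})$. By Koml\'os, Major and Tusn\'ady (1975), the centered counting function of $\nu$ uniform
variables can be coupled to $\sqrt\nu$ times a Brownian bridge with error at most $C\log\nu+y$, except with
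probability $Ce^{-c_1y}$. Take $y=L^2$ and recall that $J^2N\sigma/4=1$. Conditionally on $\mathcal F$, the process
$\mathbb B_n$ is then w.o.p. uniformly within $o(1)$ of the process $\mathbb B$ of Lemma \ref{brown}.

So $\hat\rho(r;\bR)=(1+o(1))L\rho_0(r)\Xi+O(L^{-\infty})$, with $c=C_0/C_1$, outside an event of probability
$O(L^{-\infty})$. That event is harmless, because $\hat\rho\le CL^8$ w.o.p. and $\Xi$ has bounded moments. Apply
Lemma \ref{brown} given $\mathcal F$ and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{haz}(b)--(d)]
The lemmas are used for samples of size $n-1$. By (a) and (T), the event $R_i\notin\cZ$ contributes
$O(L^{-\infty})$ to every moment below. So (d) follows from Lemma \ref{local}.

By Lemma \ref{tube} and monotonicity, $\log(\langle g\rangle/g_0)=O(n^{-0.3})$ on $\cZ$, w.o.p. Its derivative is
$\rho_0-\hat\rho$. Integration by parts over $\cZ$ gives
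\begin{equation}\label{weak}
\ex\,\psi(R_1)(\hat\rho_1-\rho_0(R_1))=O(L^{-\infty})\qquad\text{for }\psi=\rho_0\text{ and }\psi=\ell'.
\end{equation}
Integrating Lemma \ref{square} against $p_0$ now yields $\ex\hat\rho_1^2=(\frac13+o(1))LI_1$.

It remains to show that the averages in (b) and (c) have variance $O(L^{-\infty})$. Drop the terms with
$R_i\notin\cZ$, and replace $\hat\rho_i$ by $\tilde\rho(R_i;\bR_{-i})$. With probability $1-O(n^{-0.32})$ we have
$|R_1-R_2|>2n^{-0.32}$. Given such $R_1$ and $R_2$, the first two terms depend on the other observations only
through two disjoint intervals of probability $O(n^{-0.32})$. A binomial law with success probability $p$ is
within $p$ of a Poisson law in total variation. So the observations in these intervals are within
$O(n^{-0.32})$ of two independent Poisson processes. The covariance of two terms is thus $O(L^Cn^{-0.32})$, and
(b) and (c) follow.
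\end{proof}

\section{Remaining proofs}\label{append}
{\bf Proof of Lemma \ref{global}.}\\
The first assertion follows the scheme of Ghosal, Ghosh and Van der Vaart (2000). Divide $\mathcal R$ into cells
of length about $n^{-1/3}$. On each cell replace $g_0$ by its value at the left endpoint, extend this function as
a constant to the left and by zero to the right, and normalize. This gives a mixture $\tilde p$ with at most
$n^{1/3}L^C$ atoms $\tilde s_j$ and weights $w_j$. It satisfies $\tilde p/p_0=1+O(L^3n^{-1/3})$ on $\mathcal R$
and has negligible mass elsewhere. Hence $\int_{\mathcal R}p_0^2/\tilde p\le1+L^Cn^{-2/3}$. By Markov's
inequality, $\prod_i(p_0/\tilde p)(R_i)\le\exp(n^{1/3}L^C)$ w.o.p.

If $F(\tilde s_j,\tilde s_j+1/n]\ge(1-1/n)w_j$ for all $j$, then $p_F\ge(1-2/n)\tilde p$. The base measure gives
each of these intervals a mass between $\exp(-L^C)$ and $1$. Integration of the Dirichlet density over a box with
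sides $n^{-2}$ gives such $F$ prior probability at least $\exp(-n^{1/3}L^C)$. Thus w.o.p.
\begin{equation}\label{evid}
m(\bR)\ge\exp(-n^{1/3}L^C)\prod_ip_0(R_i).
\end{equation}
Since $\log m$ is Lipschitz, the integral of \eqref{post} over $|\delta|\le1/n$ obeys a bound of the same form.
The last factor of \eqref{post} has supremum $O_P(1)$, because
$\log\ex e^{-\delta^TU}\ge c_1\min(|\delta|,|\delta|^2)$.

By (C1) there is an $\eta>0$ such that for every $\delta\ne0$ both sets
$\mathcal H_\pm=\{\pm\delta^TU\ge\eta|\delta|\}$ have probability at least $\eta$. If $R+\delta^TZ$ has density
$p_F$ given $Z$, then
\[
P(R\le0\mid\mathcal H_+)\ge P(R\le2\eta|\delta|\mid\mathcal H_-).
\]
Under the true law this inequality fails by at least $c_1\min(|\delta|,1)$. The sets
$\{R\le r\}\cap\{U\in\text{halfspace}\}$ form a Vapnik--Chervonenkis class. So a single test separates the true
law from all $(\delta,F)$ with $|\delta|>n^{-0.3}$, the law of $Z$ being fixed, with error probabilities at most
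$\exp(-c_1n^{0.4})$. Fubini's theorem and \eqref{evid} give the first assertion.

A common shift of all arguments by $y$ multiplies a term of \eqref{part} with $j$ blocks by a factor between
$e^{-C|y|j}$ and $e^{C|y|j}$. By Jensen's inequality, for small $y$ it changes $\log m$ by at most
$C|y|\log\langle e^j\rangle$. Now $\langle e^j\rangle\le n^Cm^*/m$, where $m^*$ belongs to the base density
$e\cdot a$. As $m^*$ is a probability density, $m^*(\bR)\le\exp(n^{1/3})\prod_ip_0(R_i)$ w.o.p. With
\eqref{evid} this gives $\log\langle e^j\rangle\le n^{1/3}L^C$. By (T) the same bound holds w.o.p. for all
$\bR^\delta$ with $\delta$ in a grid of mesh $n^{-2}$. Take $y=\delta^T\ex Z$, and use the Lipschitz property
between grid points. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{tube}.}\\
The hypothesis implies $p_0(r)\ge1/n$, so $|r|\le CL$, and also $\varepsilon\ge n^{-1/2}$. W.o.p. \eqref{count}
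holds, and the observations and the points $r\pm2x$ lie in $[1-L\omega,L\omega-1]$ at mutual distances of at
least $e^{-L\omega}$. Put $\zeta=e^{-4L\omega}$. Partition $(-L\omega,L\omega]$ into cells of length between
$\zeta$ and $2\zeta$, with all these points among the endpoints.

\emph{Upper deviations.} Put $c=g_0(r)e^{2\varepsilon}$, and let $u$ maximize $\mathbb N(s)-n'ce^s$ over
$s\ge r-2x$. Then $u$ is a cell endpoint. Since $g_0\le ce^{-\varepsilon}$ on this half line, \eqref{count}
shows that $u\le r-x$.

Suppose that $g(r)>ce^\varepsilon$ and $\mu\le2$. Then there is a cell $(y',y]$ to the right of $r$ with
$g(y')>c\ge g(y)$. Put $I=(u,y]$. For $c<c'<g(u)$ write $\{s>u:g(s)>c'\}=(u,s(c'))$. By the choice of $u$,
\begin{align*}
\Lambda_I(g)-\Lambda_I(g\wedge c)
&\le\int_c^{g(u)}\big\{\mathbb N(s(c'))-\mathbb N(u)-n'c'(e^{s(c')}-e^u)\big\}\frac{\dd c'}{c'}\\
&\le-n'(e^r-e^u)\int_c^{ce^\varepsilon}\frac{c'-c}{c'}\,\dd c'\le-c_1N(r)x\varepsilon^2\le-c_1L\omega^2.
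\end{align*}
Fix the cell $(y',y]$, and condition on $g$ outside $(u,y)$, with $2e^{-u}\ge g(u)>c\ge g(y)$. Consider the event
that $|g-c|\le\zeta$ on all of $I$ except its two end cells. It prescribes the $\mathrm{DP}_I$-masses of three
sets, each of base measure between $e^{-CL\omega}$ and $M$, to within $e^{-CL\omega}$. So it has
$\mathrm{DP}_I$-probability at least $e^{-CL\omega}$. On this event, $\Lambda_I$ is within $1$ of every value
$\Lambda_I(g\wedge c)$ above, since no cell has an observation in its interior.

Hence the conditional posterior probability of an upper deviation with crossing in $(y',y]$ is at most
$\exp(CL\omega-c_1L\omega^2)$. The sum over the at most $e^{CL\omega}$ cells is negligible.

\emph{Lower deviations.} Put $c=g_0(r)e^{-2\varepsilon}$, and let $u$ maximize $\mathbb N(s)-n'ce^s$ over
$s\le r+2x$. By \eqref{count}, $u$ is an observation and $u\ge r+x$. Let $u'$ be the next cell endpoint. If
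$g(r)<ce^{-\varepsilon}$, the same computation, now over the levels $c'<c$, shows that replacing $g$ by
$g\vee c$ to the left of $u'$ increases the log likelihood by at least $c_1L\omega^2$.

If $g$ crosses $c$ in a cell $(y,y']$, argue as before on $I=(y,u']$. Otherwise $g(-L\omega)<c$. In that case
condition only on the atoms outside $I=(-L\omega,u']$, and use the gamma process of rate $1$ on $I$ in place of
$\mathrm{DP}_I$. The conditional posterior density is then proportional to $e^{\Lambda_I+O(1)}$ as long as the
total height is bounded, and $c\le1/\ex V$. The event that $|g-c|\le\zeta$ on all of $I$ except its last cell
again has reference probability at least $e^{-CL\omega}$. So the same bound results. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{brown}.}\\
The moments are bounded because $\Xi\le\exp(-2\min_{[0,1]}\mathbb B)$. Let $a_\pm$ be the integrals of
$e^{2\mathbb B}$ over the two halves of $[-t,t]$. By reflection we may assume $d\ge0$. Put $z=-\mathbb B(t)$, so
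that $\mathbb B(-t)=-(z+d)$ and
\[
\Xi=(a_++a_-+e^{2(z_0-z)})^{-1}
\]
for some $z_0\in[-\infty,\infty)$.

For an unconditioned Brownian motion, Yor (1992) gives the joint law of $(a_+,z)$ as
\[
\exp\Big(-\frac{1+e^{-2z}}{2a}\Big)\,\vartheta\Big(\frac{e^{-z}}a\Big)\frac{\dd a}a\,\dd z,
\]
where
\[
\vartheta(\gamma)=\frac{e^{\pi^2/(2t)}}{\sqrt{2\pi^3t}}\int_0^\infty e^{-y^2/(2t)}\sin\Big(\frac{\pi y}t\Big)\,
\gamma e^{-\gamma\cosh y}\sinh y\,\dd y.
\]
For $\gamma=e^{-v}$ the measure $\gamma e^{-\gamma\cosh y}\sinh y\,\dd y$ has total mass $e^{-\gamma}$, and it gives
mass at most $Ce^{-s}$ to $\{|y-v_+|>s\}$. With $q(v)=ve^{-v^2/(2t)}$ it follows that
\begin{equation}\label{hw}
\sqrt{2\pi t^3}\,\vartheta(e^{-v})\
\begin{cases}
=(1+o(1))\,q(v)&\text{if }v\to\infty,\ v=o(t),\\
\le C(1+v_+)e^{-v_+^2/(2t)}&\text{if }v\le t/2.
\end{cases}
\end{equation}
Put $\nu(\dd a)=e^{-1/(2a)}\dd a/a$ and $\chi(a,z)=\sqrt{2\pi t^3}\,\vartheta(e^{-z}/a)\exp(-e^{-2z}/(2a))$. Given
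$d$, the law of $(a_+,a_-,z)$ is
\[
C_d\,\chi(a_+,z)\,\chi(a_-,z+d)\,\nu(\dd a_+)\nu(\dd a_-)\,\dd z,
\]
with a normalizing constant $C_d$.

Let $w=t^{0.1}$ and $z_1=\max(z_0,0)$. The following events contribute $O(\exp(-t^{0.05}))$ to both $\ex\Xi$ and
$\ex\Xi^2$.
\begin{itemize}
\item If $a_+$ or $a_-$ exceeds $e^w$, or if $z<z_0-w$, then $\Xi\le e^{-w}$.
\item If $a_+$ or $a_-$ is less than $e^{-w}$, or if $z<-w$ while $a_+\le e^w$, then $\mathbb B$ oscillates by at
least $w/2$ on one of three fixed unit intervals.
\item The event $z>t^{0.7}/3$ lies in the tail of the law $\mathcal N(-d/2,t/2)$ of $z$.
\end{itemize}
So we may assume $z_1\le t^{0.7}/2$, and restrict attention to $|\log a_\pm|\le w$ and
$z_1-w\le z\le t^{0.7}$.

For $z\ge z_1+w^2$, \eqref{hw} gives $\chi(a_+,z)\chi(a_-,z+d)=(1+o(1))q(z)q(z+d)$, and
$\Xi=(1+o(1))/(a_++a_-)$. This range therefore contributes
\begin{equation}\label{mainpart}
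(\gamma_j+o(1))\,C_d\int_{z_1+w^2}^{t^{0.7}}q(z)q(z+d)\,\dd z,\qquad
\gamma_j=\iint\frac{\nu(\dd a_+)\nu(\dd a_-)}{(a_++a_-)^j},
\end{equation}
to $\ex\Xi^j$, $j=1,2$. For $z_1-w\le z\le z_1+w^2$, the upper bound in \eqref{hw} gives
$\chi(a_+,z)\chi(a_-,z+d)\le Cq(z')q(z'+d)$ for every $z'\in[z_1+w^2,z_1+w^3]$, because $w^3t^{0.7}=t$. So this
range contributes $O(1/w)$ times \eqref{mainpart}.

Finally, substitute $1/(2a_+)=sy$ and $1/(2a_-)=s(1-y)$, with $s>0$ and $0<y<1$. Then
\[
\gamma_1=2\int_0^\infty e^{-s}\,\dd s=2,\qquad
\gamma_2=4\int_0^\infty se^{-s}\,\dd s\int_0^1y(1-y)\,\dd y=\frac23,
\]
and $\gamma_2/\gamma_1=\frac13$. \hfill$\Box$

\section*{References}
{\small\parindent=0pt\parskip=3pt
Bickel, P.J. and Kleijn, B.J.K. (2012). The semiparametric Bernstein--von Mises theorem.
\emph{Ann. Statist.} 40, 206--237.

Brunner, L.J. and Lo, A.Y. (1989). Bayes methods for a symmetric unimodal density and its mode.
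\emph{Ann. Statist.} 17, 1550--1566.

Castillo, I. (2012). Semiparametric Bernstein--von Mises theorem and bias, illustrated with Gaussian process
priors. \emph{Sankhy\=a A} 74, 194--221.

Chae, M., Kim, Y. and Kleijn, B. (2016). The semi-parametric Bernstein--von Mises theorem for regression models
with symmetric errors. arXiv:1607.04367.

Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. \emph{Ann. Statist.} 14,
68--87.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

Ghosal, S., Ghosh, J.K. and Van der Vaart, A.W. (2000). Convergence rates of posterior distributions.
\emph{Ann. Statist.} 28, 500--531.

Golosov, A.O. (1984). Localization of random walks in one-dimensional random environments.
\emph{Comm. Math. Phys.} 92, 491--506.

Jongbloed, G., Van der Meulen, F. and Pang, L. (2018). Bayesian estimation of a decreasing density.
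arXiv:1801.02539.

Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear
estimators. \emph{Ann. Statist.} 15, 1548--1562.

Klaassen, C.A.J., Mokveld, P.J. and Van Es, B. (2003). Efficient estimation in the accelerated failure time
model under cross sectional sampling. arXiv:math/0305234.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the
sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.

Lo, A.Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Ann. Statist.} 12,
351--357.

Roy, P., Fine, J.P. and Kosorok, M.R. (2019). Efficient estimation of accelerated lifetime models under
length-biased sampling. arXiv:1904.02624.

Salomond, J.-B. (2014). Concentration rate and consistency of the posterior under monotonicity constraints.
arXiv:1301.1898; published version in \emph{Electron. J. Statist.} 8.

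Van Es, B., Klaassen, C.A.J. and Oudshoorn, K. (2000). Survival analysis under cross-sectional sampling: length
bias and multiplicative censoring. \emph{J. Statist. Plann. Inference} 91, 295--312.

Yor, M. (1992). On some exponential functionals of Brownian motion. \emph{Adv. Appl. Probab.} 24, 509--531.
\par}
\end{document}
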